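# The Expressivity of Simple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting combines simple rules into an accurate one. The range of tasks it can learn from a base class with edge $\gamma$ is measured by the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran, which also determines the sample complexity of boosting. They asked how this parameter depends on the dimension of the base class, and how it changes when weak hypotheses are combined. We address both questions.

(i) *Dimension.* The largest $\gamma$-VC dimension of a class of VC dimension $d$ is $\Theta(d\,\gamma^{-2d/(d+1)})$, with absolute constants, for all $d$ and $\gamma$. Halfspaces in $\mathbb R^d$ attain this value up to a factor of $O(\log^{2/3}(2/\gamma))$, and up to a constant when $d\ge\gamma^{-\Omega(1)}$. For decision trees of any fixed depth we determine the exact order for every number of features and every edge. This includes decision stumps, and boxes in fixed dimension.

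(ii) *Aggregation.* If the $\gamma$-VC dimension of a class is at most $K/\gamma$ for all $\gamma$, then that of its $k$-wise combinations is at most $K^k/\gamma$, up to a factor depending on $k$, logarithmic factors, and the square root of the VC dimension. The power $K^k$ is optimal.

## 1 Introduction

A boosting algorithm repeatedly asks for a hypothesis that has correlation at least $\gamma$ with the labels. In applications these hypotheses come from a fixed base class $\mathcal B$, most often shallow decision trees. The choice of $\mathcal B$ and $\gamma$ decides which tasks can be learned.

Alon, Gonen, Hazan and Moran [AGHM] measured this by the $\gamma$-VC dimension $\mathrm{VC}_\gamma(\mathcal B)$. It is the largest number of points on which every labeling satisfies the weak learning assumption. Da Cunha, Larsen and Zou [CLZ] showed that it characterizes the sample complexity of boosting, up to a constant rescaling of $\gamma$.

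**Main Questions.** We study the two questions on expressivity left open in [AGHM].

1. **Dimension:** How does $\mathrm{VC}_\gamma$ depend jointly on $\gamma$ and on the dimension, in particular for halfspaces and decision stumps?
2. **Aggregation:** What is gained by using majority votes, or other combinations, of $k$ hypotheses as weak hypotheses?

**Earlier Work.** For classes of VC dimension $d$, [AGHM] proved the bound $O_d(\gamma^{-2d/(d+1)})$. They showed that halfspaces in $\mathbb R^d$ attain the exponent, leaving the dependence on $d$ unspecified. For stumps they proved bounds of $\Omega(1/\gamma)$ and $O(d/\gamma)$.

The closest work is [CLZ]. It proves the general bound $O(d/\gamma^2)$ and shows that it is tight for $d=\Omega(\log(1/\gamma))$. The optimal sample complexity bound of Larsen and Ritzert [LR] has the same restriction, which excludes the simplest base classes. For stumps, [CLZ] proves
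$$O\Bigl(\min\Bigl\{\tfrac{\sqrt d}{\gamma}\log\tfrac d\gamma,\ \tfrac{\log d}{\gamma^2}\Bigr\}\Bigr),$$
with lower bounds that match up to logarithmic factors. For boxes in fixed dimension $d$, it places $\mathrm{VC}_\gamma$ between $\gamma^{-1}\log^{(d-1)/2}(1/\gamma)$ and $\gamma^{-1}\log^{d-1/2}(1/\gamma)$.

Boxes are tied to two problems that were solved recently. Tusnády's problem on the discrepancy of boxes was settled by Wei [Wei], Wengiel [Wen] and Lei [Lei], matching the upper bound of Nikolov [Nik]. That problem concerns colorings, whereas $\mathrm{VC}_\gamma$ concerns arbitrary real weights. The small ball problem for the Brownian sheet was settled by Bilyk, Neumayer and Ullrich [BNU]. Their theorem supplies the logarithmic factor in our lower bound for trees.

**Outline.** Section 2 states the results and Section 3 describes the ideas. Section 4 develops the tools, Section 5 contains the proofs, and Section 6 lists what remains open.

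## 2 Main Results

Let $\mathcal B\subseteq\{\pm1\}^{\mathcal X}$. As in [AGHM], the weak learner may negate hypotheses, so all $\gamma$-notions refer to $\pm\mathcal B=\{\pm b:b\in\mathcal B\}$. The symbol $\mathrm{VC}(\mathcal B)$ refers to $\mathcal B$ itself. Logarithms are in base 2. Constants are absolute unless a subscript shows otherwise.

**Definition** ([AGHM])**.** A labeled sample is *$\gamma$-realizable* if for every distribution on it some $b\in\pm\mathcal B$ has $\mathbb E[y\,b(x)]\ge\gamma$. A set is *$\gamma$-interpolated* if all its labelings are $\gamma$-realizable. The largest size of such a set is $\mathrm{VC}_\gamma(\mathcal B)$. It is $0$ for $\gamma>1$.

### 2.1 General Bounds

**Theorem 1 (VC Classes).** Let $d\ge1$. Every class $\mathcal B$ of VC dimension at most $d$ satisfies
$$\mathrm{VC}_\gamma(\mathcal B)=O\bigl(d\,\gamma^{-\frac{2d}{d+1}}\bigr)\qquad\text{for all }\gamma\in(0,1].$$
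Moreover, a single class of VC dimension $d$ satisfies $\mathrm{VC}_\gamma=\Omega\bigl(d\,\gamma^{-\frac{2d}{d+1}}\bigr)$ for all $\gamma\in(0,1]$.

### 2.2 Bounds for Popular Base-Classes

Let $\mathsf{HS}_d$ be the class of halfspaces in $\mathbb R^d$. In every dimension it is nearly as expressive as Theorem 1 allows.

**Theorem 2 (Halfspaces).** For all $d\ge1$ and $\gamma\in(0,1]$,
$$\Omega\left(\frac{d\,\gamma^{-\frac{2d}{d+1}}}{\min\{d,\log(2/\gamma)\}^{2/3}}\right)\le\mathrm{VC}_\gamma(\mathsf{HS}_d)\le O\bigl(d\,\gamma^{-\frac{2d}{d+1}}\bigr).$$
Moreover, if $\eta>0$ and $d\ge\gamma^{-\eta}$, then $\mathrm{VC}_\gamma(\mathsf{HS}_d)=\Theta_\eta(d/\gamma^2)$.

Let $\mathsf{DT}_{d,s}$ be the class of decision trees on $\mathbb R^d$ of depth at most $s$, with splits of the form $x_j\le\theta$. Put $e_1=0$ and $e_s=s-\frac12$ for $s\ge2$.

**Theorem 3 (Decision Trees).** Let $d\ge s\ge1$, $M=\binom ds$ and $\gamma\in(0,1]$. Then $\mathrm{VC}_\gamma(\mathsf{DT}_{d,s})=\Theta_s(\Phi(\gamma))$, where
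$$\Phi(\gamma)=\begin{cases}\dfrac{\log(2M\gamma^2)}{\gamma^2}&\text{if }M\gamma^2\ge1,\\[3mm] \dfrac{\sqrt M}{\gamma}\,\log^{e_s}\dfrac{2}{M\gamma^2}&\text{if }M\gamma^2\le1.\end{cases}$$

The constants do not depend on $d$. There is a transition at $\gamma\approx d^{-s/2}$. Above it, expressivity is roughly quadratic in $1/\gamma$ and logarithmic in the number of features. Below it, expressivity is roughly linear in $1/\gamma$ and polynomial in the number of features.

**Corollary 4.**

1. Decision stumps in $\mathbb R^d$ have $\mathrm{VC}_\gamma=\Theta\bigl(\min\{\sqrt d/\gamma,\ \log(2+d\gamma^2)/\gamma^2\}\bigr)$.
2. Axis-parallel boxes in $\mathbb R^d$, $d\ge2$, have $\mathrm{VC}_\gamma=\Theta_d\bigl(\gamma^{-1}\log^{d-1/2}(2/\gamma)\bigr)$.
3. For odd $s\le d$, majority votes of $s$ stumps have $\mathrm{VC}_\gamma=\Theta_s(\Phi(\gamma))$.

### 2.3 Aggregation

Let $\mathcal B^{(k)}$ consist of all $g(b_1,\dots,b_k)$ with $b_i\in\mathcal B$ and $g:\{\pm1\}^k\to\{\pm1\}$.

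**Theorem 5 (Aggregation).** Suppose that $\mathrm{VC}(\mathcal B)=d\ge1$ and $\mathrm{VC}_\gamma(\mathcal B)\le K/\gamma$ for all $\gamma\in(0,1]$. Then for all such $\gamma$,
$$\mathrm{VC}_\gamma(\mathcal B^{(k)})=O_k\Bigl(\frac{\sqrt d\,K^k}{\gamma}\log^{k+1/2}\frac{2K}{\gamma}\Bigr).$$

The power $K^k$ cannot be lowered. Stumps on $p$ features have $K=\Theta(\sqrt p)$ and $d=O(\log 2p)$. Their $k$-wise combinations include all products of at most $k$ stumps, so the argument for Corollary 4(3) gives $\mathrm{VC}_\gamma=\Omega_k(p^{k/2}/\gamma)$ for $p\ge k$ and $\gamma\le p^{-k/2}$.

### 2.4 Sample Complexity

By [CLZ], learning $\gamma$-realizable distributions to error $\epsilon$ with confidence $1-\delta$ requires $\Omega((\mathrm{VC}_\gamma+\log(1/\delta))/\epsilon)$ examples. Bagged AdaBoost needs $O((\mathrm{VC}_{c\gamma}+\log(1/\delta))/\epsilon)$ examples, for an absolute constant $c$.

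Take $\gamma,\epsilon,\delta$ below a small constant. By Theorem 1, the worst-case sample complexity of boosting a class of VC dimension $d$ is
$$\Theta\left(\frac{d\,\gamma^{-2d/(d+1)}+\log(1/\delta)}{\epsilon}\right)\qquad\text{for every }d\ge1.$$
By Theorem 3, for trees of depth $s$ it is $\Theta_s((\Phi(\gamma)+\log(1/\delta))/\epsilon)$.

## 3 Technical Overview

**Upper Bounds.** To show that a set is not $\gamma$-interpolated, we need real weights of large $\ell_1$ norm that have small correlation with every hypothesis. Low-discrepancy colorings provide such weights, but asking for a full coloring can cost logarithmic factors. We use a Gaussian vector in a subspace of half the dimension instead. The subspace removes the directions of large variance, and the Gaussian correlation inequality handles the others.

The use of Gaussian measure in discrepancy goes back to Gluskin and to Giannopoulos [Gia]. For general classes our argument is Matoušek's chaining [Mat] with the constants tracked. For stumps it resembles the partial coloring step of [SST]. For trees we follow [Nik] in treating one coordinate as time, and use a greedy choice of subspace in place of Banaszczyk's theorem.

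**Lower Bounds.** The lower bounds for geometric classes in [AGHM, CLZ] fix a point set and then handle all weights on it. We instead construct many well-separated weighted votes, and apply a theorem of Rudelson and Vershynin [RV] to extract an interpolated set. Separation alone does not locate the scale at which that set appears. Our upper bounds rule out the larger scales, so they are an input to the lower bounds.

Packings built from nearly orthogonal functions are a standard device for convex hulls; see [SX] for halfspaces in fixed dimension. The work here lies in getting the right dependence on the dimension.

## 4 Tools

### 4.1 A Geometric Perspective

Let $\mathcal F(\mathcal B)$ be the convex hull of $\pm\mathcal B$. For points $x_1,\dots,x_n$ and $z\in\mathbb R^n$, put
$$\|z\|_{\mathcal B}=\max_{b\in\mathcal B}\Bigl|\sum_i z_ib(x_i)\Bigr|.$$
Write $z_i$ as a label times a weight. Then the points are $\gamma$-interpolated if and only if $\|z\|_{\mathcal B}\ge\gamma\|z\|_1$ for all $z$. By duality, this holds if and only if the restriction of $\mathcal F(\mathcal B)$ to the points contains $[-\gamma,\gamma]^n$ [AGHM]. In particular,
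$$\mathcal F(\mathcal B)\subseteq\lambda\mathcal F(\mathcal B')\text{ on every finite set}\quad\Longrightarrow\quad \mathrm{VC}_\gamma(\mathcal B)\le\mathrm{VC}_{\gamma/\lambda}(\mathcal B').\tag{1}$$

### 4.2 Gaussian Weights

**Lemma 6.** Let $E\subseteq\mathbb R^n$ be a subspace of codimension at most $n/2$, and let $g$ be a standard Gaussian vector in $E$. If $x_1,\dots,x_n$ are $\gamma$-interpolated and $\Pr[\|g\|_{\mathcal B}\le\Delta]>e^{-n/60}$, then $\gamma n\le5\Delta$.

*Proof.* The variances $\sigma_i^2$ of the coordinates are at most $1$ and sum to $\dim E$. Hence
$$\mathbb E\|g\|_1=\sqrt{2/\pi}\sum_i\sigma_i\ge0.39n.$$
The $\ell_1$ norm is $\sqrt n$-Lipschitz, so Gaussian concentration gives $\Pr[\|g\|_1\le n/5]\le e^{-0.19^2n/2}\le e^{-n/60}$. Thus some $z$ has $\|z\|_1>n/5$ and $\|z\|_{\mathcal B}\le\Delta$. ∎

We use the following known results.

- **Gaussian correlation** [Roy]. Under a centered Gaussian measure, the probability of an intersection of finitely many closed symmetric convex sets is at least the product of their probabilities.
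- **Anderson's inequality** [And]. Orthogonally projecting a standard Gaussian vector does not decrease its probability of lying in a given symmetric convex set.
- **Haussler's lemma** [Hau]. Under any distribution, a class of VC dimension at most $d$ has a subset of size at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$ that approximates every member with disagreement probability at most $\delta\le1$.
- **Dudley's bound** [Dud]. Let $T\subseteq\mathbb R^n$ have Euclidean covering numbers $N(\rho)$, and let $g$ be a standard Gaussian vector in a subspace. The expected maximum of $\langle g,u-v\rangle$ over $u,v\in T$ with $|u-v|\le\rho_0$ is $O\bigl(\int_0^{\rho_0}\sqrt{\log N(\rho)}\,d\rho\bigr)$.

### 4.3 From Packing to Interpolation

Let $F$ be a class of real functions. A set is *$t$-shattered* by $F$ if there are levels $h(x)$ such that, for every subset, some $f\in F$ has $f\ge h+t$ on the subset and $f\le h$ on the rest. Let $v(F,t)$ be the largest size of such a set.

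Let $D(F,t)$ be the logarithm of the largest size of a family in $F$ with pairwise $L_2(\mu)$ distances at least $t$, maximized over finitely supported probability measures $\mu$. Write $D(\mathcal B,t)$ for $D(\mathcal F(\mathcal B),t)$.

We have $v(\mathcal F(\mathcal B),2\gamma)=\mathrm{VC}_\gamma(\mathcal B)$. Indeed, an interpolated set is shattered with levels $-\gamma$. Conversely, half the difference of the functions for a subset and for its complement has the desired signs with margin $\gamma$.

**Theorem** ([RV, Theorem 1.3], with ratio $16$)**.** There are absolute constants $c,C>0$ with the following property. If $v(F,16t)\le\frac12v(F,t)$ for all $t>0$, then $D(F,t)\le C\,v(F,ct)$ for all $t>0$.

We need it when only an upper bound on $v$ is known to decay.

**Lemma 7.** There is an absolute constant $C_0\ge1$ with the following property. If $\mathrm{VC}_u(\mathcal B)\le n(\gamma/u)^{1/4}$ for all $u\ge\gamma$, then $D(\mathcal B,C_0\gamma)\le C_0n$.

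*Proof.* Restrict $F=\mathcal F(\mathcal B)$ to the finite support $\Omega$ of a measure. For $j\in\mathbb Z$ put $w_j=2\gamma\cdot16^j$ and
$$n_j=\lfloor2^{1-j}n\rfloor\quad(j\ge1),\qquad n_j=2^{1-j}\max\{n_1,|\Omega|\}\quad(j\le0).$$
Then $n_{j+1}\le n_j/2$, and $v(F,w)\le n_j$ for $w\in(w_{j-1},w_j]$.

Take new disjoint sets $\Omega_j$ of size $n_j$. Let $F'$ be the union of $F$ and the classes $\{0,w_j\}^{\Omega_j}$, with all functions extended by zero.

A shattered set cannot meet two of these domains. At each point one of the two required inequalities excludes the value $0$, and no function is nonzero on two domains. Therefore $v(F',w)=n_j$ on $(w_{j-1},w_j]$. The theorem applies to $F'$ and gives $D(F,w_1/c)\le Cn_1$. ∎

**Lemma 8 (Transfer).** Suppose that $D(\mathcal B,C_0\gamma)\ge n>0$ and that $\mathrm{VC}_u(\mathcal B)\le Kn\gamma/u$ for all $u\ge\gamma$. Then $\mathrm{VC}_\gamma(\mathcal B)=\Omega(nK^{-1/3})$.

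*Proof.* Write $\mathrm{VC}_\gamma(\mathcal B)=\theta n$. For $u\ge\gamma$, monotonicity and the hypothesis give
$$\mathrm{VC}_u(\mathcal B)\le(\theta n)^{3/4}(Kn\gamma/u)^{1/4}.$$
By Lemma 7, $n\le C_0\theta^{3/4}K^{1/4}n$. ∎

### 4.4 Constructing Packings

We use the Gilbert–Varshamov bound in the following form.

**(GV)** For $L\ge2$ and $r\ge1$, there are at least $L^{r/6}$ words in $[L]^r$ that pairwise differ in at least $r/4$ places.

Call vectors $f_1,\dots,f_N$ in a Hilbert space *$\sigma$-independent* if $\|\sum_i\alpha_if_i\|\ge\sigma\|\alpha\|_2$ for all $\alpha\in\mathbb R^N$.

**Lemma 9.** Let $f_1,\dots,f_N\in\mathcal F(\mathcal B)$ be $\sigma$-independent in $L_2(\mu)$, where $\mu$ is finitely supported. For every integer $1\le r\le N/2$,
$$D\bigl(\mathcal B,\sigma/\sqrt{2r}\bigr)\ge\tfrac r6\log\lfloor N/r\rfloor.$$

*Proof.* Form $r$ disjoint groups of $\lfloor N/r\rfloor$ functions. A word from (GV) selects one function from each group, and we take their average. The difference of two such averages has at least $r/2$ coefficients of absolute value $1/r$. ∎

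**Lemma 10.** Let $\varphi$ be a bounded random vector in a Euclidean space, with $\mathbb E|\varphi|^2=\tau>0$ and $\|\mathbb E\varphi\varphi^{\mathsf T}\|\le\tau/h$. Then some $\lfloor h/8\rfloor$ values of $\varphi$ are $(\sqrt\tau/3)$-independent.

*Proof.* We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form of [SS]. It says that a matrix $A$ with $m$ columns has $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns that are $\|A\|_F/(2\sqrt m)$-independent. Take the columns to be independent copies of $\varphi$. For large $m$, the law of large numbers gives the claim. ∎

## 5 Expressivity

A shattered set is $1$-interpolated, so $\mathrm{VC}_\gamma(\mathcal B)\ge\mathrm{VC}(\mathcal B)$. Also, $\mathrm{VC}(\mathsf{DT}_{d,s})=\Omega(\log 2d)$. These facts give all our lower bounds when $\gamma$ is bounded below by a constant. In proving lower bounds we therefore assume that $\gamma$ is small.

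### 5.1 General Bounds: Proof of Theorem 1

**Upper Bound.** Let $n\ge2$ points be $\gamma$-interpolated, and identify hypotheses with vectors in $\mathbb R^n$. Put $\delta=30(2/n)^{1/d}$.

By Haussler's lemma, for each $j\ge0$ there is a $4^{-j}\delta$-cover $N_j\subseteq\mathcal B$ under the uniform distribution, with $|N_j|\le\frac n2 4^{jd}$. When the radius is at least $1$, one hypothesis suffices. Stop at the first $j$ for which $N_j$ contains every hypothesis.

Let $E$ be the orthogonal complement of $N_0$. For $j\ge1$, link each $b\in N_j$ to a nearest $b'\in N_{j-1}$. Then $|b-b'|\le2^{2-j}\sqrt{\delta n}$. The condition
$$|\langle g,b-b'\rangle|\le4\sqrt{jd}\cdot2^{2-j}\sqrt{\delta n}$$
fails with probability at most $e^{-8jd}$. By Gaussian correlation, all these conditions hold together with probability at least
$$\exp\Bigl(-n\sum_{j\ge1}(4e^{-8})^{jd}\Bigr)>e^{-n/60}.$$
On this event, summing along the links gives $\|g\|_{\mathcal B}=O(\sqrt{d\delta n})$. By Lemma 6, $\gamma^2=O(d\,n^{-1-1/d})$. Hence $n=O(d\,\gamma^{-2d/(d+1)})$.

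**Lower Bound.** Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$. Let $\mathcal B$ consist of the functions on $\mathbb F^d$ that equal $1$ on an affine hyperplane and $-1$ elsewhere.

Any $d$ affinely independent points are shattered. No $d+1$ points are: if they are independent, no hyperplane contains them all, and otherwise one of them lies in the affine span of the others. So $\mathrm{VC}(\mathcal B)=d$.

Let $t\le1/4$ and $A=t^{-2}$. Choose a power of two $q$ with $2A^{1/(d+1)}\le q<4A^{1/(d+1)}$, and let $\mu$ be uniform on $\mathbb F_q^d$. Split $\mathbb F_q$ into pairs $\{\alpha,\beta\}$, and choose one nonzero vector $a$ on each line through the origin of $\mathbb F_q^d$. The functions
$$\mathbf 1[a\cdot x=\alpha]-\mathbf 1[a\cdot x=\beta]$$
lie in $\mathcal F(\mathcal B)$ and have squared norm $2/q$. There are $N\ge q^d/2$ of them. They are orthogonal: those with the same $a$ have disjoint supports, and two with different $a$ are independent with mean zero.

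Take $r=\lfloor A/q\rfloor$. Then $r\ge\max\{1,A^{d/(d+1)}/8\}$ and $N/r\ge q^{d+1}/(2A)\ge2^d$. Since $1/\sqrt{qr}\ge t$, Lemma 9 gives
$$D(\mathcal B,t)\ge rd/6=\Omega\bigl(d\,t^{-2d/(d+1)}\bigr).$$
Set $t=C_0\gamma$. By the upper bound, and because $2d/(d+1)\ge1$, Lemma 8 applies with $K=O(1)$. ∎

### 5.2 Halfspaces: Proof of Theorem 2

On a finite set, every halfspace agrees up to sign with one of the form $x_d\ge a_0+\sum_{i<d}a_ix_i$. These form a class of VC dimension $d$, so the upper bounds follow from Theorem 1.

Both lower bounds rest on the next lemma.

**Lemma 11.** For every $m\ge1$ and odd $k\ge1$, there are $N=\Omega\bigl(\binom{k+m}{m}\bigr)$ halfspaces in $\mathbb R^m$ that are $\sigma$-independent under a finitely supported measure, where
$$\sigma^2=\Omega\bigl(k^{-1/2}(1+k/m)^{-1/2}\bigr).$$

*Proof.* Consider $b_w(x)=\mathrm{sign}\langle w,x\rangle$, with $x$ and $w$ uniform on the sphere $S^m$. We use standard facts about spherical harmonics [Gro]. Those of degree $j\ge1$ form a space of dimension
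$$h_j=\frac{(2j+m-1)(j+m-2)!}{j!\,(m-1)!}\ge\binom{j+m-1}{m-1}.$$
Let $P_j$ be the Gegenbauer polynomial for $S^m$, normalized by $P_j(1)=1$. Put $\lambda_j=\mathbb E[\mathrm{sign}(x_1)P_j(x_1)]$. By the Funk–Hecke formula, $\mathbb E_w[b_w\otimes b_w]$ has eigenvalue $\lambda_j^2$ in degree $j$. The degree-$j$ part of each $b_w$ has squared norm $a_j=h_j\lambda_j^2$.

For even $j$ we have $\lambda_j=0$. For odd $j$, integrate the Gegenbauer differential equation over $[0,1]$. This shows that $\lambda_j$ is proportional to the value at $0$ of the normalized polynomial of degree $j-1$ for $S^{m+2}$. The three-term recurrence then gives $\lambda_{j+2}/\lambda_j=-j/(j+m+1)$. With $J=j+m$,
$$\frac{a_{j+2}}{a_j}=\frac{2j+m+3}{2j+m-1}\cdot\frac{j^2}{(j+1)(j+2)}\cdot\frac{J(J-1)}{(J+1)^2}.$$
The last two factors equal $(\frac j{j+2})^{3/2}e^{O(1/j^2)}$ and $(\frac J{J+2})^{3/2}e^{O(1/J^2)}$. Also $a_1=(m+1)(\mathbb E|x_1|)^2=\Theta(1)$. Multiplying the ratios gives, uniformly in $m$ and odd $j$,
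$$a_j=\Theta\bigl(j^{-3/2}(1+j/m)^{-1/2}\bigr).$$

Let $\varphi$ be the projection of $b_w$ to degrees $k$ through $2k$. Its squared norm is $\tau=\Theta(ka_k)$, and $\|\mathbb E\varphi\varphi^{\mathsf T}\|=\lambda_k^2=a_k/h_k$. So Lemma 10 applies with $h=\Theta(kh_k)$, and $kh_k\ge\frac12\binom{k+m}m$. If $h<8$, we take a single halfspace instead. The halfspaces are at least as independent as their projections.

All these functions are odd, so restricting to a hemisphere does not change their Gram matrix. Central projection turns them into halfspaces in $\mathbb R^m$. Finally, replace the measure by a large empirical sample, at the cost of a factor of $2$ in $\sigma$. ∎

**The General Lower Bound.** Let $A=t^{-2}$ and $q=C_1A^{1/(m+1)}$, where $C_1$ is a large constant. Choose an odd $k\in[qm,3qm]$. Lemma 11 gives $N=\Omega(q^m)$, and we may take $\sigma^2=c_1/(q\sqrt m)$ for a constant $c_1\le1$.

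Put $r=\lfloor\sigma^2A/2\rfloor$. Then $r\ge1$ provided that $t\le c_2/\sqrt m$, for a small constant $c_2$. Moreover $N/r=\Omega(q^{m+1}/A)=\Omega(C_1^{m+1})$, which is at least $2^m$ for large $C_1$. By Lemma 9,
$$D(\mathsf{HS}_m,t)\ge rm/6=\Omega\bigl(\sqrt m\,t^{-2m/(m+1)}\bigr).$$
Lemma 8, with $K=O(\sqrt m)$, now gives
$$\mathrm{VC}_\gamma(\mathsf{HS}_m)=\Omega\bigl(m^{1/3}\gamma^{-2m/(m+1)}\bigr)\qquad\text{when }C_0\gamma\le c_2/\sqrt m.\tag{2}$$

Take $m=\min\{d,\lceil\log(1/\gamma)\rceil\}$. The condition in (2) holds for small $\gamma$, and $\gamma^{-2m/(m+1)}=\Omega(\gamma^{-2d/(d+1)})$.

The space $\mathbb R^d$ contains $\lfloor\frac{d+1}{m+1}\rfloor\ge\frac d{4m}$ affinely independent flats of dimension $m$. Any affine functions on these flats extend to a single affine function on $\mathbb R^d$. So if we place a $\gamma$-interpolated set in each flat, their union is $\gamma$-interpolated. Multiplying (2) by $d/(4m)$ proves the bound.

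**The Case $d\ge\gamma^{-\eta}$.** Let $m=\lceil d/2\rceil$ and $t=C_0\gamma$, and let $k$ be the least odd integer above $3/\eta$. For $\gamma$ small in terms of $\eta$, Lemma 11 gives at least $\gamma^{-2}$ halfspaces $b_i$ with $\sigma=\Omega_\eta(1)$, under some measure $\mu$.

Let $v_1,\dots,v_p$ be affinely independent points of $\mathbb R^{d-m}$, where $p=d-m+1\ge d/2$. Use the product of $\mu$ and the uniform measure on these points.

For each $\xi\in\{0,1\}^p$, the function $(x,v_j)\mapsto\xi_jb_i(x)$ lies in $\mathcal F(\mathsf{HS}_d)$ on the support. To see this, add to the affine function defining $b_i$ an offset that is zero where $\xi_j=1$ and very large elsewhere. Then average over the two signs of the offset.

Put $r=\lfloor\sigma^2/(4t^2)\rfloor$. For $\xi\in\{0,1\}^{r\times p}$ define
$$f_\xi(x,v_j)=\frac1r\sum_{i\le r}\xi_{ij}b_i(x).$$
If $\xi$ and $\xi'$ differ in at least $rp/4$ places, then $\|f_\xi-f_{\xi'}\|^2\ge\sigma^2/(4r)\ge t^2$. By (GV), $D(\mathsf{HS}_d,t)\ge rp/6=\Omega_\eta(d/\gamma^2)$. Lemma 8, with $K=O_\eta(1)$, finishes the proof. ∎

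### 5.3 Decision Trees: Proof of Theorem 3

In this subsection constants may depend on $s$. For a set $J$ of $s$ coordinates, a *$J$-corner* is a set
$$\{x:x_j\le\theta_j\text{ for all }j\in J\},\qquad\theta_j\in\mathbb R\cup\{\infty\}.$$
The indicator of a corner lies in $\mathcal F(\mathsf{DT}_{d,s})$. Conversely, expanding the leaves writes each tree as a signed sum of at most $4^s$ such indicators.

#### 5.3.1 Upper Bound

We first show that a few linear constraints control all prefix sums of a sequence of vectors.

**Lemma 12.** Let $v_1,\dots,v_n$ be vectors with $|v_i|^2\le L$, and define $V_jz=\sum_{i\le j}z_iv_i$. For every $R\ge1$ there is a subspace $E\subseteq\mathbb R^n$ of codimension at most $R$ whose orthogonal projection $P_E$ satisfies $\|V_jP_E\|^2\le nL/R$ for all $j$.

*Proof.* Start with $E=\mathbb R^n$ and go through $j=1,\dots,n$. As long as $\|V_jP_E\|^2>nL/R$, take a top right singular vector $y$ of $V_jP_E$ and replace $E$ by $E\cap y^\perp$.

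The vector $y$ lies in the range of $P_EV_j^{\mathsf T}$. By induction, it is supported on the first $j$ coordinates. So when we pass from $j-1$ to $j$, the $j$th basis vector lies in $E$, and the potential $\|V_jP_E\|_F^2$ grows by exactly $|v_j|^2\le L$.

Each removal lowers the potential by more than $nL/R$. Hence there are at most $R$ removals. Shrinking $E$ does not increase any of the earlier operator norms. ∎

Let $n$ points be $\gamma$-interpolated. Sort them in each coordinate, breaking ties arbitrarily, and allow every prefix in the definition of a corner. Let $Z_J$ be the maximum of $|\sum_{i\in C}g_i|$ over $J$-corners $C$. Then $\|g\|_{\mathsf{DT}_{d,s}}\le4^s\max_JZ_J$.

**The Case $M\gamma^2\ge1$.** Take $E=\mathbb R^n$. The $J$-corners have VC dimension at most $s$, so the bounds of Haussler and Dudley give $\mathbb EZ_J=O(\sqrt n)$.

Put $p=\min\{\frac12,\frac n{200M}\}$. By Gaussian concentration, $Z_J=O(\sqrt{n\log(1/p)})$ with probability at least $1-p$. By Gaussian correlation, this holds for all $J$ with probability at least $(1-p)^M\ge e^{-n/100}$. Lemma 6 gives
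$$n=O\bigl(\gamma^{-2}\log(2+M/n)\bigr).$$
Either $n\le\gamma^{-2}$ or $M/n\le M\gamma^2$. In both cases $n=O(\Phi(\gamma))$.

**The Case $M\gamma^2\le1$.** Here $M\le\Phi(\gamma)$, so we may assume $n\ge400M$. Put $R=\lfloor n/(200M)\rfloor\ge2$, so that $n/R=O(M)$. We will find a subspace of codimension at most $RM$ in which
$$\max_JZ_J=O\bigl(\sqrt M\log^{e_s}R\bigr)\quad\text{with probability at least }e^{-n/200}.\tag{3}$$
Lemma 6 then gives $n/M=O\bigl((\gamma\sqrt M)^{-1}\log^{e_s}(n/M)\bigr)$, and hence $n=O(\Phi(\gamma))$.

*Depth $s=1$.* Cut each of the $M$ orders into $R$ blocks of size at most $2n/R$. Let $E$ be the subspace in which all block sums vanish. In $E$, every prefix sum equals a partial sum within one block.

By the inequalities of Kolmogorov and Anderson, the partial sums in a given block are all at most $2\sqrt{n/R}$ in absolute value with probability at least $1/2$. By Gaussian correlation, this holds in all blocks with probability at least $2^{-RM}$. This proves (3).

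*Depth $s\ge2$.* Fix $J$, and choose $Q=2^\ell$ with $R^2\le Q<2R^2$. Cut each coordinate order into $Q$ consecutive groups of size at most $\lceil n/Q\rceil$, allowing empty groups. Call a corner *aligned* if each of its prefixes is a union of groups. There are at most $(Q+1)^s$ aligned corners, and every corner differs from one of them in at most $sn/Q$ points.

In the first $s-1$ coordinates of $J$, consider the products of dyadic intervals of groups. Each point lies in $L=(\ell+1)^{s-1}$ such products. Let $v_i$ be the indicator vector of those that contain $x_i$. An aligned corner in these $s-1$ coordinates is a disjoint union of at most $L$ products.

Order the points by the last coordinate of $J$. The sum of $g$ over an aligned $J$-corner then has the form $\langle u,V_jg\rangle$ with $|u|^2\le L$. Let $E_J$ be the subspace from Lemma 12, and put $E=\bigcap_JE_J$.

In $E$, each aligned sum has variance at most $nL^2/R=O(M\ell^{2s-2})$. The expected maximum over aligned $J$-corners is therefore $O(\sqrt M\,\ell^{s-1/2})$.

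By the bounds of Haussler and Dudley, the expected largest error in passing to an aligned corner is $O(\sqrt{(n/Q)\log Q})=O(\sqrt M)$. Markov's inequality now gives $Z_J=O(\sqrt M\,\ell^{s-1/2})$ with probability at least $1/2$. By Gaussian correlation, this holds for all $J$ with probability at least $2^{-M}$. This proves (3).

#### 5.3.2 Lower Bound

The formula for $\Phi$ gives $u\Phi(u)\le2\gamma\Phi(\gamma)$ for $u\ge\gamma$, and $\Phi(C_0\gamma)=\Theta(\Phi(\gamma))$. By the upper bound and Lemma 8, it is enough to prove
$$D(\mathsf{DT}_{d,s},t)=\Omega(\Phi(t))\qquad\text{for }t\le1/2.\tag{4}$$

**The Case $Mt^2\ge1$.** The $M$ parities of $s$ coordinates are trees of depth $s$, and they are orthonormal on $\{\pm1\}^d$. Lemma 9, with $r=\lfloor1/(2t^2)\rfloor$, gives (4).

By monotonicity, $D(\mathsf{DT}_{d,s},t)=\Omega(M)$ for all $t\le\min\{\frac12,M^{-1/2}\}$; for $M<4$ this is trivial. So (4) also holds whenever $Mt^2$ is bounded below by a constant.

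**The Case of Small $Mt^2$.** Let $A_s$ be the symmetric convex hull of the corner indicators in $L_2([0,1]^s)$. We use the following known result.

**Fact.** As $\varepsilon\to0$, the logarithm of the $\varepsilon$-covering number of $A_s$ is $\Theta_s(\varepsilon^{-1}\log^{e_s}(1/\varepsilon))$.

For $s=1$ this is the classical entropy of functions of bounded variation. For $s\ge2$, the Brownian sheet $W$ on $[0,1]^s$ satisfies
$$-\log\Pr[\|W\|_\infty\le\varepsilon]=\Theta_s\bigl(\varepsilon^{-2}\log^{2s-1}(1/\varepsilon)\bigr).$$
This is due to Talagrand [Tal] for $s=2$ and to [BNU] in general. It is equivalent to the Fact by the Kuelbs–Li theorem [KL] and the duality of entropy [AMS]; see [BGL].

Let $\mathbb E_j$ average over the $j$th variable, and put $P=\prod_{j\le s}(I-\mathbb E_j)$. For $f\in A_s$, the function $f-Pf$ is a signed sum of $2^s-1$ functions, each in a copy of $A_{s-1}$. Here $A_0$ denotes the constants in $[-1,1]$. So $\{f-Pf:f\in A_s\}$ has entropy of smaller order than $A_s$.

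Take a largest $2\varepsilon$-separated family in $A_s$, and apply the pigeonhole principle to an $\varepsilon/2$-cover of the parts $f-Pf$. For small $\varepsilon$, this yields a family $G\subseteq A_s$ whose images under $P$ are $\varepsilon$-separated, with
$$\log|G|=\Omega\bigl(\varepsilon^{-1}\log^{e_s}(1/\varepsilon)\bigr).$$

Apply (GV) to words $(f_J)_J$ over the alphabet $G$, with one letter for each of the $M$ sets $J$. Each word defines a function on $[0,1]^d$,
$$\frac1M\sum_Jf_J(x_J)\in\mathcal F(\mathsf{DT}_{d,s}).$$
The operators $P_J=\prod_{j\in J}(I-\mathbb E_j)\prod_{j\notin J}\mathbb E_j$ are mutually orthogonal projections, and $P_J$ annihilates the terms with $J'\ne J$. So two words give functions at squared distance at least $(M/4)\varepsilon^2/M^2$.

Passing to a large empirical sample loses at most a factor of $2$ in distance. Thus
$$D\bigl(\mathsf{DT}_{d,s},\varepsilon/(4\sqrt M)\bigr)\ge\tfrac M6\log|G|.$$
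Taking $\varepsilon=4t\sqrt M$ proves (4). ∎

#### 5.3.3 Proof of Corollary 4

Item 1 is the case $s=1$.

For Item 2, a box is a signed sum of $2^d$ corners, and on a finite set a corner is a box. Apply (1) and Theorem 3 with $s=d$.

For Item 3, a majority of $s$ stumps is a tree of depth $s$. Conversely, for uniform signs $\xi_i$,
$$\mathbb E_\xi\bigl[\xi_1\cdots\xi_s\,\mathrm{Maj}(\xi_1b_1,\dots,\xi_sb_s)\bigr]=c_s\,b_1\cdots b_s,$$
where $c_s\ne0$ is the top Fourier coefficient of majority. On a finite set the constants are stumps. So all products of at most $s$ stumps, and hence all corners, lie in a constant multiple of the hull of the majority votes. Apply (1). ∎

### 5.4 Aggregation: Proof of Theorem 5

Let $n\ge60$ points be $\gamma$-interpolated by $\mathcal B^{(k)}$. Let $A$ be the matrix whose rows are the restrictions of $\mathcal B$ to these points.

Let $\Gamma$ be the least number such that $b(x_i)=\langle u_b,v_i\rangle$ for some vectors with $|u_b|\le\Gamma$ and $|v_i|\le1$. This factorization norm and its behavior under tensor products are used for discrepancy in [MNT]. By duality [LSŠ], $\Gamma$ is the maximum, over distributions $\nu$ on rows and $\mu$ on columns, of the sum of the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\mathrm{diag}(\sqrt\nu)\,A\,\mathrm{diag}(\sqrt\mu)$.

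**Bounding $\Gamma$.** Lemma 7 gives $D(\mathcal B,t)=O(K/t)$ for all $t$. Fix $\mu$, $\nu$ and $j\ge16$ with $\sigma_j>0$.

The operator $\mathbb E_{b\sim\nu}[b\otimes b]$ on $L_2(\mu)$ has eigenvalues $\sigma_i^2$. So there is a contraction $T$ such that $\mathbb E[Tb\otimes Tb]$ is $\sigma_j^2$ times a projection of rank $j$. Lemma 10, applied to $Tb$, gives $\lfloor j/8\rfloor$ hypotheses that are $(\sigma_j\sqrt j/3)$-independent.

Lemma 9, with $r=\lfloor j/16\rfloor$, now gives $D(\mathcal B,\sigma_j/2)=\Omega(j)$. Hence $\sigma_j=O(K/j)$. The same holds for $j<16$, because $\sigma_j\le1\le K$. Summing over $j$ gives $\Gamma=O(K\log n)$.

**Passing to $\mathcal B^{(k)}$.** Add a coordinate to represent the constant function, rescale, and take $k$th tensor powers. Every member of $\mathcal B^{(k)}$ is a combination of $2^k$ products of hypotheses, with coefficients at most $1$ in absolute value. So $\mathcal B^{(k)}$ has a factorization with $|v_i'|\le1$ and $|u'|\le\Gamma'=O_k((K\log n)^k)$.

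The matrix $V$ with columns $v_i'$ has $\|V\|_F^2\le n$. Let $E$ be the orthogonal complement of its top $\lfloor n/2\rfloor$ right singular vectors. Then $\|VP_E\|^2\le2$, so each sum $\sum_ig_ih(x_i)$ with $h\in\mathcal B^{(k)}$ has variance at most $2\Gamma'^2$.

By the Sauer–Shelah–Perles lemma, there are at most $2^{2^k}(n+1)^{kd}$ such sums. A union bound and Lemma 6 give
$$\gamma n=O_k\bigl(\sqrt d\,K^k\log^{k+1/2}n\bigr).$$
Since $d\le\mathrm{VC}_1(\mathcal B)\le K$, solving for $n$ proves the theorem. ∎

## 6 Conclusion and Open Problems

The bounds above are tight up to constants for VC classes in the worst case, for stumps, and for trees of fixed depth. The following questions remain open.

- Theorem 2 leaves a factor of $\min\{d,\log(2/\gamma)\}^{2/3}$. For fixed $d$ and $\gamma\to0$, is the coefficient of $\gamma^{-2d/(d+1)}$ for halfspaces of order $d$, or is it smaller? The packing on the sphere suggests $\sqrt d$.
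- Theorem 5 treats classes whose $\gamma$-VC dimension grows linearly in $1/\gamma$. For classes that grow faster, by how much can aggregation raise the exponent?
- The constants in Theorem 3 depend on the depth. What is the answer when the depth grows with $d$ or with $1/\gamma$?
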